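# Redrawing the Split Can Make ABC Bayesian Forests Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging over many random splits of the data is usually considered safer than trusting one split. It can be much less safe when the average is formed by ABC rejection. The ABC Bayesian Forests of Liu, Ročková and Wang select variables by drawing a new training set at every iteration, and the consistency of this scheme was left open. We study the law of the accepted draws at vanishing tolerance, in regression with i.i.d. covariate vectors and standard Gaussian errors. Rejection selects the split as well as the model: accepted training sets collect the large errors, and models flexible enough to fit them are penalized.

With an even split, known variance, ten trees and a uniform prior on tree sizes, the algorithm discards a small fixed linear signal that the exact posterior and any pre-determined split recover. With unknown variance, the same happens for sufficiently many trees with uniform step heights. For known variance, polynomially many covariates and training size $s=o(n)$, signals are also lost under Poisson, complexity and BART priors. The required signal strength is then $\sqrt{s/n}$, up to a factor $n^{o(1)}$, whenever this exceeds the estimation rate. Under model weights that penalize extra variables, we find the exact variance inflation that restores consistency for all these priors. We also show that Poisson priors need no inflation at the even split when at least two variables are active.

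*Keywords:* Approximate Bayesian Computation, BART, Data Splitting, Inconsistency, Variable Selection

## 1. Perspectives on Data Splitting in ABC

Training a prior on part of the data and comparing models on the rest is an established Bayesian device (O'Hagan, 1995). To remove the dependence on one arbitrary split, it is common to average over splits. Berger and Pericchi (1996) average Bayes factors and Pérez and Berger (2002) average trained priors, both with very small training sets in mind. Fong and Holmes (2020) average log predictive scores and relate them to the marginal likelihood.

Liu, Ročková and Wang (2021), henceforth LRW, bring this device to Approximate Bayesian Computation (ABC). Each iteration of their algorithm draws a training set and a pool of variables, samples a forest from the training posterior, and simulates the held-out responses. The draw is kept if the simulation is close to the data. LRW recommend redrawing an even split at every iteration. They also argue that the output approximates the exact posterior when the training set is relatively small. Their theorems concern the exact posterior and ABC without splitting. They sketch an extension to one pre-determined split and leave a proof for redrawn splits open.

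Existing theory does not cover this case. Yang and Pati (2017) and Jiang and Tokdar (2021) prove non-parametric selection consistency for posteriors. Frazier et al. (2018) and Nguyen (2026) study ABC without redrawn training sets, and Luo and Daniels (2021) evaluate the algorithm empirically. The known failure of ABC model choice comes from insufficient summaries (Robert et al., 2011), which this algorithm does not use.

We identify a different failure, which occurs without summaries and under a correctly specified model. Three findings describe its extent.

1. Under heavy-tailed priors on tree sizes, redrawing can erase a fixed signal at any training fraction (Theorem 4.1).
2. For a fixed working variance, there is a critical value $\sigma_*^2\in(1,2)$ at and above which this cannot happen. The true variance, $1$, is always below it (Theorems 4.1 and 4.2).
3. With known variance and a small training set, signals far above the estimation rate are lost under the standard priors too (Theorem 4.3).

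Our proofs use Hájek's (1964) representation of rejective sampling as conditioned independent sampling. They also use the fact that a penalty calibrated to too small a variance overfits (Birgé and Massart, 2007). Variance inflation is a form of tempering, a familiar remedy for misspecification (Grünwald and van Ommen, 2017; Bhattacharya et al., 2019). Here the algorithm creates the misspecification itself.

Section 2 describes the priors and Section 3 analyzes the rejection step. Section 4 states the main results and Section 5 discusses their scope. Proofs are in the Supplemental Materials.

### 1.1. Notation

We write $[n]=\{1,\dots,n\}$, $\phi_v$ for the $N(0,v)$ density and $\phi=\phi_1$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm under the covariate law. The abbreviation w.h.p. means with probability tending to one. Constants $c,C>0$ do not depend on $n$ and may change between lines.

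## 2. Subset Selection with Forest Priors

We observe
$$
Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}N(0,1),\qquad i\in[n]. \tag{1}
$$
The vectors $x_i\in[0,1]^p$ are i.i.d., independent of the errors, and have atomless marginals. Their coordinates may be dependent. The function $f_0$ depends only on a set $S_0$ of $q_0\ge1$ coordinates. It is bounded by $B$ and is $\alpha$-Hölder with constant $B$, where $0<\alpha\le1$. The numbers $q_0,\alpha,B$ are fixed, while $p$, $f_0$ and the covariate law may vary with $n$.

The estimation rate and the identifiability gap are
$$
r_n=n^{-\alpha/(2\alpha+q_0)}\sqrt{\log n},\qquad \delta^2=\min_{j\in S_0}\mathbb E\,\mathrm{Var}\{f_0(x)\mid x_{-j}\}.
$$
The gap $\delta$ is a random-design counterpart of the separation gap of LRW.

### 2.1. Prior Specification

A pool $S\subseteq[p]$ has prior weight $\pi(S)$. Given $S$, the prior $\Pi_S$ draws a sum of $T$ trees that split on variables in $S$, with $T$ fixed. It may depend on the design, but only through the columns in $S$. Trees are *valid*, meaning that every leaf contains a design point. When $S=\emptyset$, each tree has one leaf.

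Step heights are i.i.d. $N(0,1/T)$ unless stated otherwise. By *uniform heights* we mean the centered uniform law with the same variance.

The noise variance is either *fixed* at a working value $\sigma^2\ge1$ or *drawn* from an independent inverse chi-squared prior with fixed hyperparameters. The posterior theory of LRW uses the true value $\sigma^2=1$.

For a valid tree $\mathcal T$, let $\Pi_S[\mathcal T]$ be the probability that the first tree groups the design points as $\mathcal T$ does and all other trees have one leaf.

**Definition 2.1.** (Tree priors) For a constant $A$, we consider three conditions, each uniform over designs.

- **(P)** holds at $S$ if $\Pi_S[\mathcal T]\ge n^{-AK}$ for every valid $K$-leaf tree on $S$.
- **(L)** holds at $S$ if tree sizes $(k_1,\dots,k_T)$ have probability at most $\prod_t A^{k_t}/k_t!$.
- **(H)** holds if $\Pi_S[\mathcal T]\ge e^{-o(n)}$ for trees with $1$ leaf and with $n$ leaves, uniformly over $S\neq\emptyset$.

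Following Denison et al. (1998), suppose that each tree is uniform among valid trees given its size. There are at most $(4|S|n)^K$ such trees with $K$ leaves. When $\log|S|=O(\log n)$, (P) therefore holds for Poisson sizes, for uniform sizes on $[n]$, and for the complexity prior $\pi(K)\propto n^{-CK}$ with $C\ge1$. It also holds for the BART prior with cutpoints at observed values (Chipman et al., 2010), under which each prescribed split has polynomially small probability. The Poisson and complexity priors satisfy the light-tail condition (L). Uniform sizes satisfy the heavy-tail condition (H).

For the model weights, we use
$$
\textbf{(W1)}\quad \pi(S_0)\ge e^{-Anr_n^2},\qquad\qquad 
\textbf{(W2)}\quad \frac{1}{nr_n^2}\log\sum_{S\supsetneq S_0}\pi(S)\to-\infty .
$$
For known $\alpha$, LRW propose
$$
\pi(S)\propto\exp\left\{-C_w\left(n^{|S|/(2\alpha+|S|)}\log n\ \vee\ |S|\log p\right)\right\},\qquad C_w>2. \tag{2}
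$$
These weights satisfy both conditions when $q_0\log p\le n^{q_0/(2\alpha+q_0)}$. Indeed, the normalizing constant lies in $[n^{-C_w},e]$, and (W2) follows on bounding the maximum below by the average. They also give $\pi(\emptyset)\ge n^{-C_w}/e$.

## 3. ABC with Redrawn Splits

### 3.1. The Accepted Models

One iteration of ABC Bayesian Forests draws a uniform set $I\subset[n]$ of size $s=\lfloor\rho n\rfloor$ and a pool $S\sim\pi$. It simulates $Y^\star_{I^c}$ from the posterior predictive law given $Y_I$ and $S$, and accepts if $|Y^\star_{I^c}-Y_{I^c}|<\epsilon$.

Let $m_S(I)$ be the marginal density of $Y_I$ under model $S$. The predictive density is continuous and equals $m_S([n])/m_S(I)$ at the observed responses. As $\epsilon\to0$, the law of an accepted pool therefore converges to
$$
\pi_{\rm re}(S\mid Y)\propto\pi(S)W_S,\qquad W_S=\sum_{|I|=s}\frac{m_S([n])}{m_S(I)}. \tag{3}
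$$
Up to a constant, $W_S$ is the average that LRW associate with the empirical expected posterior prior. For one pre-determined split, the limit is
$$
\pi_I(S\mid Y)\propto\pi(S)\,\frac{m_S([n])}{m_S(I)}. \tag{4}
$$
The case $I=\emptyset$ is the exact posterior.

Such a law *retains the signal* if its mass on $\{S\supseteq S_0\}$ tends to one in probability. It is *consistent* if the same holds for $\{S=S_0\}$.

### 3.2. The Accepted Splits

Suppose that pseudo-data were simulated from $f_0$ itself with variance $\sigma^2$. The accepted split would have the law
$$
Q(I)\propto\exp\Big\{\sum_{i\in I}\xi_i^2/(2\sigma^2)\Big\},\qquad |I|=s.
$$
Large errors are hard to reproduce, so rejection moves them into the training set. To quantify this, define
$$
w(x)=\frac{\lambda e^{x^2/(2\sigma^2)}}{1+\lambda e^{x^2/(2\sigma^2)}},\qquad g=\frac{w\phi}{\rho},\qquad \bar g=\frac{(1-w)\phi}{1-\rho},
$$
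where $\lambda>0$ solves $\int w\phi=\rho$. Let $a=a(\rho,\sigma^2)$ be the variance of $g$.

**Lemma 3.1.** *Let $0<\rho<1$ and $\sigma^2\ge1$.*

*(a) We have $\mathbb E_g e^{u\xi}\le e^{au^2/2}$ for all $u$, and $\mathbb E_g\xi^4<3a^2$.*

*(b) We have $a<1/\rho$, $a\le4\log(\sqrt2/\rho)$ and $a(\rho,1)>1+(1-\rho)/8$.*

*(c) The equation $a(\rho,\sigma^2)=\sigma^2$ has a unique root $\sigma_*^2(\rho)$. It lies in $(1,2)$ and tends to $2$ as $\rho\to0$. Moreover, $a>\sigma^2$ if and only if $\sigma^2<\sigma_*^2$.*

*(d) For some $c=c(\rho,\sigma^2)>0$ and all $u$,*
$$
\mathbb E_{\bar g}\exp\{(u\xi-u^2/2)/\sigma^2\}\le1-c\min(u^2,1).
$$

*Proof.* Section S.1.

Numerically, $a(1/2,1)\approx1.37$ and $\sigma_*^2(1/2)\approx1.31$. These values are not used in the proofs.

Let $\mathbb P^\circ$ denote the following experiment. The design $X$ has its original law and $I$ is an independent uniform split. Given both, the errors are independent, with density $g$ on $I$ and $\bar g$ on $I^c$.

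**Lemma 3.2.** *Let $\rho$ possibly depend on $n$, with $\min(s,n-s)\to\infty$. There are events $\mathcal A_n$ with $\mathbb P(\mathcal A_n)\to1$ such that, for every $F\ge0$,*
$$
\mathbb E\Big[1_{\mathcal A_n}\sum_IQ(I)F(I,X,\xi)\Big]\le n\,\mathbb E^\circ F .
$$
*In particular, an event of $\mathbb P^\circ$-probability $O(n^{-2})$ has $Q$-probability below $1/2$ w.h.p.*

*Proof.* Section S.2.

The algorithm thus trains on overdispersed errors and validates on underdispersed ones. A flexible model can mistake the excess training variance for signal, whereas the empty model cannot.

## 4. Limits of Variable Selection Consistency

### 4.1. The Case of a Pre-determined Split

We begin with a benchmark that needs no tail condition on the prior. Throughout, $M$ is a sufficiently large constant.

**Proposition 4.1.** *Let the variance be fixed at $1$ or drawn. Let the heights be Gaussian, or uniform with $B\le T^{-1/2}$. Assume (P) at $S_0$, (W1) and $\delta\ge Mr_n$. For any deterministic sets $I$ with $|I|\le\rho n$, where $\rho<1$ is fixed, $\pi_I$ retains the signal. It is consistent if (W2) also holds.*

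*Proof.* Section S.4.

### 4.2. The Case of a Fixed Training Fraction

Our first main result shows that this guarantee does not survive redrawing.

**Theorem 4.1.** *Fix $\rho\in(0,1)$. Assume (H), $\pi(\emptyset)\ge e^{-o(n)}$ and one of the following.*

*(a) The variance is fixed at $\sigma^2\in[1,\sigma_*^2(\rho))$, the heights are Gaussian and $T\ge1/\{2(a-\sigma^2)\}$. For $\sigma^2=1$, it suffices that $T\ge4/(1-\rho)$.*

*(b) The variance is drawn, the heights are uniform and $T$ exceeds a constant $T_0(\rho)$.*

*Then there are constants $\delta_0,c>0$ such that, whenever $\|f_0\|\le\delta_0$,*
$$
\pi_{\rm re}(S\ne\emptyset\mid Y)\le e^{-cn}\quad\text{w.h.p.}
$$

*Proof.* Section S.5.

All inclusion probabilities then vanish, whether they count membership in the pool or use in a split. The median probability model is empty.

**Example 4.1.** Take $p=n^2$ independent uniform covariates and $f_0(x)=\eta(x_1+x_2-1)$, with a small fixed $\eta>0$. Use $\sigma^2=1$, $T=10$, uniform tree sizes, the weights (2) with $\alpha=1$, and $\rho=1/2$. The exact posterior and any pre-determined split select $\{1,2\}$. Redrawn splits select nothing.

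The next result gives two ways to recover consistency.

**Theorem 4.2.** *Fix $\rho\in(0,1)$ and the working variance. Assume Gaussian heights, (P) at $S_0$ and (W1).*

*(a) If $\sigma^2\ge\sigma_*^2(\rho)$ and $\delta\ge Mr_n$, then $\pi_{\rm re}$ retains the signal. It is consistent if (W2) also holds.*

*(b) Let $\sigma^2=1$, assume (L) at $S_0$, and fix $0<\theta<1/a(\rho,1)$. Then $\pi_{\rm re}$ retains the signal when $\delta^2\ge M(r_n^2+n^{-\theta})$. If*
$$
a(\rho,1)<1+q_0/(2\alpha), \tag{5}
$$
*both conclusions of (a) hold for $\delta\ge Mr_n$. Condition (5) holds whenever $\rho\ge1/2$ and $q_0\ge2$.*

*Proof.* Section S.6.

**Remark 4.1.** (The critical variance) Among fixed working variances $\sigma^2\geq1$, consistency holds for all priors satisfying (P), (W1) and (W2) if and only if $\sigma^2\ge\sigma_*^2(\rho)$. This follows from Theorems 4.1(a) and 4.2(a). The smallest value that works for every training fraction is $2$, which corresponds to taking the square root of the likelihood.

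### 4.3. The Case of a Small Training Set

A small training set might be expected to do little harm. However, its errors are selected more severely, and even light-tailed priors start to fit them.

**Theorem 4.3.** *Let $\sigma^2=1$ and let the heights be Gaussian. Assume (P) at every $S\neq\emptyset$ and $\pi(\emptyset)\ge n^{-A}$. There are constants $\rho_0,C_0>0$, depending only on $A,B,T$, such that the following holds for $1/n\le\rho=\rho_n\le\rho_0$. Put*
$$
\Gamma_n=s\,n^{-C_0/\log(1/\rho)}.
$$

*(a) If $\Gamma_n/\log^2n\to\infty$ and $n\|f_0\|^2=o(\Gamma_n)$, then $\pi_{\rm re}(S=\emptyset\mid Y)\to1$ in probability.*

*(b) If (W1) holds and $n\delta^2\ge M(nr_n^2+s\log n)$, then $\pi_{\rm re}$ retains the signal.*

*Proof.* Section S.7.

For polynomial $p$, this covers all the tree priors listed in Section 2.1. If $s=o(n)$, then $\Gamma_n=sn^{-o(1)}$. If $s\le n^\gamma$ with $\gamma<1$, then $\Gamma_n\asymp s$. The signals in Example 4.1 have $\delta\asymp\|f_0\|$. For $s\ge nr_n^2$, the required gap is therefore $\sqrt{s/n}$, up to a factor $n^{o(1)}$ in the first case and $\sqrt{\log n}$ in the second.

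**Example 4.2.** In Example 4.1, use the BART prior, $\rho=1/\log n$ and $\eta=n^{-0.01}$. A pre-determined split recovers signals down to order $n^{-1/4}\sqrt{\log n}$. Redrawn splits discard this much larger signal.

**Remark 4.2.** (Positive tolerance) Let $\sigma^2=1$ with Gaussian heights. Each marginal law of $Y$ is a mixture of laws $N(0,\Sigma)$ with $\Sigma\succeq \mathrm{Id}$. Shifting $Y$ by $z$ multiplies such a density by $\exp(-z'\Sigma^{-1}Y-z'\Sigma^{-1}z/2)$. A uniform point of the $\epsilon$-ball on $I^c$ is centered and sub-Gaussian with variance proxy $\epsilon^2/(n-s)$. The average multiplier thus lies in
$$
\left[e^{-\epsilon^2/2},\ e^{\epsilon^2|Y|^2/\{2(n-s)\}}\right].
$$
Tolerance $\epsilon$ therefore changes all model odds by at most $e^{C\epsilon^2}$ w.h.p. The odds in our proofs decay faster than any power of $n$. So in this setting the theorems persist for $\epsilon^2=O(\log n)$, and Theorem 4.1(a) persists for $\epsilon\le c\sqrt n$ with $c$ small.

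## 5. Discussion

Selection consistency of a forest posterior does not by itself carry over to ABC with redrawn splits. For light-tailed priors and an even split it does, under the conditions of Theorem 4.2. Theorems 4.1 and 4.3 show that neither the tail condition nor the restriction on the training size can simply be dropped.

The failure comes from summing predictive densities over splits before normalizing over models. One can instead normalize within each split and then average the laws (4). Proposition 4.1 holds for every sequence of splits, so this average is consistent under the same conditions.

Our results concern small tolerances. They do not show that the implementation of LRW, which keeps the best tenth of a modest number of draws, fails in practice. We have not settled the case of Gaussian heights with a drawn variance, or the BART prior at $\rho=1/2$ and $\sigma^2=1$. The exact signal exponent for Poisson priors at a small fixed $\rho$ also remains open.

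# Supplemental Materials

Throughout, $n$ is large. Put $v=\sigma^2$ if the variance is fixed and $v=1$ if it is drawn. Define
$$
\ell_I(f)=\prod_{i\in I}\phi_v(Y_i-f(x_i)),\qquad \Lambda_S(I)=\frac{m_S(I)}{\ell_I(f_0)},\qquad R_S(I)=\frac{\Lambda_S([n])}{\Lambda_S(I)}.
$$
Under the true law, $\mathbb E\Lambda_S(I)\le1$. For a drawn variance, $\Lambda_S(I)$ is a likelihood ratio. For a fixed variance, use $\mathbb E e^{(u\xi-u^2/2)/v}\le1$.

## S.1. Proof of Lemma 3.1

Write $\beta=1/\sigma^2$, $h=1-w$ and $\gamma(x)=e^{-(1-\beta)x^2/2}$, so that $g\propto h\gamma$. The function $h$ is even, log-concave and strictly decreasing in $|x|$. Hence
$$
h(0)\ge1-\rho,\qquad h(x)^2\ge h(0)h(2x). \tag{S1}
$$

(a) We use the crossing argument of Karlin and Novikoff (1963). As a function of $y=x^2$, $\log(g/\phi_a)$ is strictly concave. The two densities have equal mass and variance, so $g-\phi_a$ changes sign at least twice in $y$. Its signs are therefore $-,+,-$, with crossings $y_1<y_2$.

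For convex $\psi$, let $L$ be the affine function agreeing with $\psi$ at $y_1$ and $y_2$. Then
$$
\int\psi(x^2)(g-\phi_a)\,dx=\int(\psi-L)(x^2)(g-\phi_a)\,dx\le0,
$$
with strict inequality if $\psi$ is strictly convex. Take $\psi(y)=\cosh(u\sqrt y)$ and $\psi(y)=y^2$.

(b) Since $w<1$, we have $a<1/\rho$ and $e^{a/4}\le\mathbb E_ge^{\xi^2/4}\le\sqrt2/\rho$. For $\beta=1$, Gaussian integration by parts gives $\rho a=\rho+\int x^2wh\phi$. By (S1),
$$
a-1=\frac{\int x^2h^2}{\int h}\ge\frac{h(0)}{8}\,a>\frac{1-\rho}{8}.
$$

(c) Let $\beta'>\beta$, with corresponding functions $\tilde w$ and $w$. Their logits are affine in $x^2$ and their $\phi$-means agree. So $\tilde w-w$ has the sign of $x^2-y_0$ for some $y_0$, and
$$
\int x^2(\tilde w-w)\phi=\int(x^2-y_0)(\tilde w-w)\phi>0.
$$
The continuous function $a-\sigma^2$ is thus strictly decreasing in $\sigma^2$. It is positive at $1$ by (b). It is negative at $2$, where $g\propto h\phi_2$ and $h$ decreases in $|x|$.

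For fixed $\beta\in(1/2,1)$ and $\rho\to0$, we have $h\to1$ pointwise. Then $a\to1/(1-\beta)>1/\beta$, which proves $\sigma_*^2\to2$.

(d) Let $H(z)=\int h(x+z)\phi(x)\,dx$. The expectation equals
$$
e^{-\beta(1-\beta)u^2/2}\,H(\beta u)/H(0).
$$
Since $h$ is a mixture of indicators of centered intervals, $H$ is even and strictly decreasing in $|z|$. Also, $H''(0)=\int(x^2-1)h\phi<0$. These two facts give the bound. ∎

## S.2. Proof of Lemma 3.2

Given $\xi$, include each index independently with probability $w(\xi_i)$. Let $\kappa$ be the probability that exactly $s$ indices are included. Then
$$
Q(I)=\kappa^{-1}\prod_{i\in I}w(\xi_i)\prod_{i\notin I}h(\xi_i).
$$
Set $\mathcal A_n=\{\kappa\ge1/n\}$. Integrating over $\xi$ bounds the left side of the lemma by
$$
n\binom ns\rho^s(1-\rho)^{n-s}\,\mathbb E^\circ F\le n\,\mathbb E^\circ F.
$$

It remains to show that $\mathbb P(\mathcal A_n)\to1$. Put $U=\sum_iw(\xi_i)$ and $V=\sum_iw(\xi_i)h(\xi_i)$. By (S1) and $\gamma(x)\ge\gamma(2x)$,
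$$
\int wh\phi=\rho\,\frac{\int h^2\gamma}{\int h\gamma}\ge\frac{\rho(1-\rho)}2 .
$$
Also, $\mathrm{Var}\,V\le\mathbb EV$ and $\mathrm{Var}\,U\le n\rho(1-\rho)$. It follows that $V\to\infty$ in probability and $(s-U)/\sqrt V=O_P(1)$.

Platonov's local limit theorem (see Pitman, 1997) states that a sum $N$ of independent Bernoulli variables with mean $U$ and variance $V$ satisfies
$$
\sup_k\left|\sqrt V\,\mathbb P(N=k)-\phi\big((k-U)/\sqrt V\big)\right|\le C/\sqrt V
$$
for a universal $C$. Hence $\sqrt V\kappa$ is bounded away from zero in probability. Since $V\le n$, we have $\kappa\ge1/n$ w.h.p. ∎

## S.3. Two Auxiliary Bounds

The first bound is a standard prior mass calculation, in the manner of Ročková and van der Pas (2020).

**Lemma S.1.** *Assume (P) at $S$, or $S=\emptyset$. Let $f^*$ be a step function on a valid $K$-leaf tree on $S$. Suppose $|f^*|\le\sqrt{\log n}$ for Gaussian heights, or $|f^*|\le T^{-1/2}$ for uniform heights. Then, for all $I$,*
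$$
m_S(I)\ge n^{-C_1K}\ell_I(f^*),
$$
*where $C_1$ depends only on $A$ and $T$.*

*Proof.* Restrict the first tree to the given grouping and the other trees to one leaf. Restrict the $K+T-1$ heights to a cube of half-width $1/n$, centered at the heights of $f^*$ for the first tree and at zero for the others. Each height has density at least $n^{-T}$ there.

Under the uniform law on the cube, $f(x_i)-f^*(x_i)$ is centered and bounded by $T/n$. By Jensen's inequality, the average likelihood is at least $e^{-T^2/(2n)}\ell_I(f^*)$.

A drawn variance is further restricted to $[1,1+1/n]$. This costs a factor $c/n$, because
$$
\phi_{v''}\ge(v'/v'')^{1/2}\phi_{v'}\quad\text{for }v''\ge v'. \tag{S2}
$$
Multiplying these factors proves the lemma. ∎

Apply the lemma to a regular grid on $S_0$ with $\lceil n^{1/(2\alpha+q_0)}\rceil$ intervals per axis, omitting splits with an empty side. This gives $K\log n\le Cnr_n^2$ and $\max_i|f^*(x_i)-f_0(x_i)|\le Cr_n$. Given $X$, the log likelihood ratio of $f^*$ to $f_0$ is Gaussian with mean and variance $O(nr_n^2)$. Therefore
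$$
\Lambda_{S_0}([n])\ge e^{-Cnr_n^2}\quad\text{w.h.p.} \tag{S3}
$$

For the second bound, let $P$ be an orthogonal projection of rank at most $d$, determined by $(X,I)$. Let $Z$ be an independent standard Gaussian vector. Lemma 3.1(a) gives, for $0<\theta<1/a$,
$$
\mathbb E^\circ\big[e^{\theta|P\xi_I|^2/2}\mid X,I\big]
=\mathbb E^\circ\big[e^{\sqrt\theta\langle PZ,\xi_I\rangle}\mid X,I\big]\le(1-a\theta)^{-d/2}. \tag{S4}
$$
When $v=1$ and $(f-f_0)_I$ lies in the range of $P$, we also have $\ell_I(f)/\ell_I(f_0)\le e^{|P\xi_I|^2/2}$.

## S.4. Proof of Proposition 4.1

We have $\pi_I(S\mid Y)\propto\pi(S)R_S(I)$. By (S3), (W1) and Markov's inequality for $\Lambda_{S_0}(I)$,
$$
\pi(S_0)R_{S_0}(I)\ge e^{-Cnr_n^2}\quad\text{w.h.p.}
$$

Fix $j\in S_0$, and condition on the training rows and all columns other than $j$. The sum $U_j=\sum_{S\not\ni j}\pi(S)R_S(I)$ equals $q(Y_{I^c})/\ell_{I^c}(f_0)$ for a sub-probability density $q$ that is now fixed. By the Cauchy–Schwarz inequality, the conditional mean of $U_j^{1/2}$ is
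$$
\int\sqrt{q(y)}\prod_{i\notin I}\mathbb E\Big[\sqrt{\phi(y_i-f_0(x_i))}\,\Big|\,x_{i,-j}\Big]dy
\le\prod_{i\notin I}\mathbb E\Big[e^{-\{f_0(x_i)-f_0(x_i')\}^2/8}\,\Big|\,x_{i,-j}\Big]^{1/2}.
$$
Here $x_i'$ is a conditionally independent copy of $x_i$ given $x_{i,-j}$. The squared difference is at most $4B^2$ and has mean at least $2\delta^2$. Hence $\mathbb EU_j^{1/2}\le(1-c\delta^2)^{(n-|I|)/2}$. Markov's inequality and a union bound over $j\in S_0$ give, w.h.p.,
$$
\frac{\pi_I(S\not\supseteq S_0\mid Y)}{\pi_I(S_0\mid Y)}\le e^{-cn\delta^2+Cnr_n^2}. \tag{S5}
$$
This proves retention.

Finally, $\mathbb ER_S(I)=1$ for every $S$. Strict supersets therefore contribute at most $n\sum_{S\supsetneq S_0}\pi(S)$ w.h.p., which is negligible under (W2). ∎

## S.5. Proof of Theorem 4.1

Put $b=\sigma^2$ in case (a) and $b=\sigma_*^2(\rho)$ in case (b). Define $w,g,a,Q$ with variance $b$, and let $k_0=\phi_b$.

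### S.5.1. A Better Density for the Training Errors

We first find a density $k_1$ with
$$
\mathbb E_g\log(k_1/k_0)>0. \tag{S6}
$$

In case (a), take $k_1=\phi_{b+1/T}$ and put $z=1/(bT)$. Twice the left side of (S6) is
$$
\frac ab\,\frac z{1+z}-\log(1+z).
$$
This is positive, because $a/b\ge1+z/2$ and $(1+z)\log(1+z)<z+z^2/2$. The sufficient condition for $\sigma^2=1$ follows from Lemma 3.1(b).

In case (b), we have $a=b$. Put $\tau^2=1/T$, and let $k_1$ be the convolution of $\phi_{b-\tau^2}$ with the law of one height. Then $\log k_1(x)$ is smooth and even in $\tau$. Since the heights are bounded by $\sqrt3|\tau|$, its first six $\tau$-derivatives are bounded by a polynomial in $|x|$ near $\tau=0$.

The fourth cumulant of a height is $-6\tau^4/5$. Comparing characteristic functions shows that the first nonzero Taylor term of $k_1-k_0$ is $-\tau^4k_0^{(4)}/20$. Since $k_0^{(4)}(x)/k_0(x)=(x^4-6bx^2+3b^2)/b^4$,
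$$
\mathbb E_g\log(k_1/k_0)=\frac{\tau^4}{20b^4}\left(3b^2-\mathbb E_g\xi^4\right)+O(\tau^6).
$$
By Lemma 3.1(a), this is positive for large $T$.

In both cases, $k_1$ is the law of one height convolved with a Gaussian density of some variance $v_1$. It satisfies $(\log k_1)''\ge-1/v_1$ and $|(\log k_1)'(x)|\le C(1+|x|)$.

### S.5.2. Non-empty Models

We claim that, uniformly in $S\ne\emptyset$, $I$ and $Y$,
$$
m_S(I)\ge e^{-o(n)}\max\Big\{\prod_{i\in I}k_0(Y_i),\ \prod_{i\in I}k_1(Y_i)\Big\}. \tag{S7}
$$
For the second product, use (H) to let the first tree isolate every point while the others have one leaf. At noise variance $v_1$, integrating out the first tree gives $\prod_Ik_1(Y_i-z)$, where $z$ is the sum of the other heights. Restrict those heights to $[-1/n,1/n]$. Jensen's inequality and $(\log k_1)''\ge-1/v_1$ remove $z$ at polynomial cost, as in Lemma S.1. A drawn variance is restricted to $[v_1,v_1(1+1/n)]$ using (S2). The first product is obtained in the same way, with one-leaf trees and variance $b$.

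Let $k_t=k_0^{1-t}k_1^t$ and $\mu=\lambda/\sqrt{2\pi b}$, so that $\mu/k_0=w/(1-w)$. Define
$$
\Phi(t,u)=\int\log\{1+\mu/k_t(x+u)\}\,\phi(x)\,dx.
$$
By (S6), $\partial_t\Phi(0,0)=-\rho\,\mathbb E_g\log(k_1/k_0)<0$. Fix $t\in(0,1)$ and $c_1>0$ with $\Phi(t,0)=\Phi(0,0)-4c_1$. Since $|\Phi(t,u)-\Phi(t,0)|\le C(|u|+u^2)$, we may choose $\delta_0$ with $\delta_0^2\le c_1/4$ such that
$$
\mathbb E\,\Phi(t,f_0(x))\le\Phi(0,0)-3c_1\quad\text{whenever }\|f_0\|\le\delta_0 .
$$

Now compare
$$
\sum_I\frac1{m_S(I)}\le e^{o(n)}\sum_I\prod_{i\in I}\frac1{k_t(Y_i)}\le e^{o(n)}\mu^{-s}\prod_{i=1}^n\Big(1+\frac\mu{k_t(Y_i)}\Big)
$$
with
$$
D:=\sum_I\prod_{i\in I}\frac1{k_0(\xi_i)}=\kappa\,\mu^{-s}\prod_{i=1}^n\Big(1+\frac\mu{k_0(\xi_i)}\Big).
$$
The logarithms of the final products are i.i.d. sums with bounded summand variances, and $\kappa\ge1/n$ w.h.p. Hence, w.h.p., $\sum_I1/m_S(I)\le De^{-2c_1n}$ for all $S\ne\emptyset$ simultaneously. Markov's inequality for $\sum_S\pi(S)\Lambda_S([n])$ then gives
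$$
\sum_{S\ne\emptyset}\pi(S)W_S\le n\,\ell_{[n]}(f_0)\,D\,e^{-2c_1n}\quad\text{w.h.p.} \tag{S8}
$$

### S.5.3. The Empty Model

Let $\hat v$ be the empirical variance of $Y_I$. Under $\mathbb P^\circ$, the training responses are i.i.d. with variance at least $a$ and bounded moments of each order. For any fixed $\eta>0$, fourth-moment bounds give
$$
\hat v\ge a-\eta,\qquad s^{-1}|\xi_I|^2\le a+\eta
$$
outside an event of $\mathbb P^\circ$-probability $O(n^{-2})$.

Maximizing the likelihood bounds $m_\emptyset(I)$ by $(2\pi b)^{-s/2}e^{-s\hat v/(2b)}$ in case (a). In case (b), where $a=b$, the bound is $(2\pi e\hat v)^{-s/2}$. For small $\eta$, both imply
$$
m_\emptyset(I)\le e^{c_1n/2}\prod_{i\in I}k_0(\xi_i).
$$
By Lemma 3.2, w.h.p.,
$$
\sum_I\frac1{m_\emptyset(I)}=D\sum_IQ(I)\frac{\prod_Ik_0(\xi_i)}{m_\emptyset(I)}\ge\frac D2e^{-c_1n/2}.
$$

Lemma S.1 with $f^*=0$ and the law of large numbers give $m_\emptyset([n])\ge\ell_{[n]}(f_0)e^{-n\delta_0^2}$ w.h.p. Therefore
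$$
\pi(\emptyset)W_\emptyset\ge\ell_{[n]}(f_0)\,D\,e^{-3c_1n/4-o(n)}.
$$
Comparison with (S8) completes the proof. ∎

## S.6. Proof of Theorem 4.2

Let $W_0=\sum_I\ell_{I^c}(f_0)$. For a fixed variance, $Q(I)=\ell_{I^c}(f_0)/W_0$, so
$$
\frac{W_S}{W_0}=\sum_IQ(I)R_S(I)=\Lambda_S([n])\sum_I\frac{Q(I)}{\Lambda_S(I)}. \tag{S9}
$$

### S.6.1. Incorrect Models

With $u_i=f(x_i)-f_0(x_i)$,
$$
R_S(I)=\int\prod_{i\notin I}e^{(u_i\xi_i-u_i^2/2)/\sigma^2}\,\Pi_S(df\mid Y_I).
$$
Lemma 3.1(d) gives
$$
\mathbb E^\circ[R_S(I)\mid X,I,\xi_I]\le\int\prod_{i\notin I}\{1-c\min(u_i^2,1)\}\,\Pi_S(df\mid Y_I)\le1. \tag{S10}
$$

Suppose $j\in S_0\setminus S$. The training posterior of $(f(x_i))_{i\le n}$ does not involve the held-out entries of column $j$. For any number $z$, clipping $z$ to $[-B,B]$ shows that
$$
\mathbb E\big[\min\{(z-f_0(x))^2,1\}\mid x_{-j}\big]\ge\frac{\mathrm{Var}(f_0\mid x_{-j})}{1\vee4B^2}.
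$$
Integrating (S10) first over those held-out entries, and then over the rest, gives $\mathbb E^\circ R_S(I)\le(1-c\delta^2)^{n-s}$. Lemma 3.2 and Markov's inequality now yield, w.h.p.,
$$
\sum_{S\not\supseteq S_0}\pi(S)\frac{W_S}{W_0}\le n^2e^{-cn\delta^2},\qquad
\sum_{S\supsetneq S_0}\pi(S)\frac{W_S}{W_0}\le n^2\sum_{S\supsetneq S_0}\pi(S). \tag{S11}
$$

### S.6.2. The True Model

Suppose that $\mathbb P^\circ\{\Lambda_{S_0}(I)>e^{G_n}\}\le n^{-2}$. Then (S3), (S9), (W1) and Lemma 3.2 give
$$
\pi(S_0)W_{S_0}/W_0\ge e^{-Cnr_n^2-G_n}\quad\text{w.h.p.} \tag{S12}
$$

In case (a), $a\le\sigma^2$. Lemma 3.1(a) gives $\mathbb E_ge^{(u\xi-u^2/2)/\sigma^2}\le1$, so $\mathbb E^\circ\Lambda_{S_0}(I)\le1$. We may take $G_n=2\log n$, and both conclusions follow from (S11) and (S12).

In case (b), let $\mathcal E$ list the groupings of design points induced by the $T$ trees, with sizes $k_1,\dots,k_T$. Let $P_{\mathcal E}$ project onto the span of $f_0$ and the leaf indicators, restricted to $I$. Since $\theta<1$,
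$$
\Lambda_{S_0}(I)^\theta\le\sum_{\mathcal E}\Pi_{S_0}(\mathcal E)^\theta e^{\theta|P_{\mathcal E}\xi_I|^2/2}.
$$
By (S4), the exponential has conditional mean at most $C^{k_1+\dots+k_T}$.

A $k$-leaf grouping is determined by the tree shape, the split variables and the ordered leaf sizes. There are at most $(4q_0)^k\binom{n-1}{k-1}\le(4q_0n)^k/k!$ such groupings. By concavity and (L), the sum of $\Pi_{S_0}(\mathcal E)^\theta$ over ensembles of given sizes is at most
$$
\prod_{t=1}^T\Big\{\frac{(4q_0n)^{k_t}}{k_t!}\Big\}^{1-\theta}\Big\{\frac{A^{k_t}}{k_t!}\Big\}^\theta\le\prod_{t=1}^T\frac{(Cn^{1-\theta})^{k_t}}{k_t!}.
$$
Summing over sizes gives $\mathbb E^\circ\Lambda_{S_0}(I)^\theta\le e^{Cn^{1-\theta}}$. We may thus take $G_n=Cn^{1-\theta}$, which proves retention.

Under (5), choose $\theta=2\alpha/(2\alpha+q_0)$. Then $G_n=O(nr_n^2)$, and consistency follows as in (a). If $\rho\ge1/2$ and $q_0\ge2$, then (5) holds because $a<1/\rho\le2$. ∎

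## S.7. Proof of Theorem 4.3

### S.7.1. Runs of Large Training Errors

Put $u=\frac12\sqrt{\log(1/\rho)}$, and choose $\rho_0\le1/4$ so that $u\ge4B$. Note that $u^2\le(\log n)/4$, and that $a\le5\log n$ by Lemma 3.1(b).

Since $w(0)\le\rho$, we have $\lambda\le\rho/(1-\rho)\le\sqrt\rho$. Thus $t=\sqrt{2\log(1/\lambda)}$ satisfies $t\ge\max(2u,1)$, and $g$ is proportional to $h(x)=\{1+e^{(x^2-t^2)/2}\}^{-1}$. We have $\int h\le2t+2/t\le4t$ and $\int_{t/2}^th\ge t/4$. Therefore
$$
\mathbb P_g(\xi\ge u)\ge1/16 .
$$

With $C_1$ from Lemma S.1, set
$$
C_2=4(3C_1+2),\qquad C_0=40C_2,\qquad k=\lceil C_2u^{-2}\log n\rceil,\qquad N=\lceil\Gamma_n\rceil .
$$
Then $k\le8C_2\log n/\log(1/\rho)$, so $\Gamma_n\le s\,128^{-k}$. In part (a) we also have $k\le s$.

Fix $S\ne\emptyset$ and $j\in S$. Order the training points by coordinate $j$ and form $\lfloor s/k\rfloor$ consecutive blocks of length $k$. Call a block *high* if all its errors are at least $u$. Given $(X,I)$, the number of high blocks under $\mathbb P^\circ$ is binomial, with mean at least
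$$
\frac s{2k}16^{-k}\ge s\,32^{-k}\ge4\Gamma_n .
$$
By Chernoff's bound, there are at least $N$ high blocks except with probability $e^{-\Gamma_n/2}$.

On that event, let $f^*$ equal $u$ on the intervals of coordinate $j$ spanned by $N$ high blocks, and zero elsewhere. On the design, $f^*$ is represented by a valid tree with at most $3N$ leaves. Moreover,
$$
\log\frac{\ell_I(f^*)}{\ell_I(0)}\ge Nk\Big\{u(u-B)-\frac{u^2}2\Big\}\ge\frac{Nku^2}4\ge(3C_1+2)N\log n .
$$
Lemma S.1 holds for every realization of the data, so $m_S(I)\ge n^{2N}\ell_I(0)$.

### S.7.2. Proof of Part (a)

The design event $\mathcal D=\{\sum_{i\le n}f_0(x_i)^2\le N\}$ holds w.h.p. by Markov's inequality. On $\mathcal D$, Lemma 3.1(a) gives
$$
\mathbb P^\circ\Big(\sum_{i\in I}\xi_if_0(x_i)>\tfrac12N\log n\,\Big|\,X,I\Big)\le e^{-N\log^2n/(8a)}\le e^{-N}.
$$
Outside this event, $\ell_I(0)\ge n^{-N}\ell_I(f_0)$. Together with Section S.7.1, this shows that
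$$
\mathbb P^\circ\big(\mathcal D,\ \Lambda_S(I)<n^N\big)\le2e^{-\Gamma_n/2}.
$$

Split the sum (S9) according to whether $\Lambda_S(I)\ge n^N$. The first part is at most $n^{-N}\Lambda_S([n])$. The event defining the second part depends only on $(X,I,\xi_I)$, so Lemma 3.2 and the final bound in (S10), which holds for every $\rho$, apply to it. Uniformly in $S\ne\emptyset$,
$$
\mathbb E\big[1_{\mathcal A_n\cap\mathcal D}\,W_S/W_0\big]\le n^{-N}+2ne^{-\Gamma_n/2}.
$$
Consequently,
$$
\sum_{S\ne\emptyset}\pi(S)W_S\le W_0\,e^{-\Gamma_n/4}\quad\text{w.h.p.} \tag{S13}
$$

For the empty model, Lemma S.1 and $n\|f_0\|^2=o(\Gamma_n)$ give
$$
\log\Lambda_\emptyset([n])\ge-C_1\log n-\sum_{i\le n}\{\xi_if_0(x_i)+f_0(x_i)^2/2\}=o_P(\Gamma_n).
$$
Apply (S4) with $\theta=1/(2a)$ to the span of $f_0$ and the constants. This gives
$$
\mathbb P^\circ\{\log\Lambda_\emptyset(I)>4a\log n\}\le2n^{-2}.
$$
Since $a\log n=o(\Gamma_n)$, Lemma 3.2 and (S9) imply $\pi(\emptyset)W_\emptyset\ge W_0e^{-\Gamma_n/8}$ w.h.p. Comparison with (S13) proves (a).

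### S.7.3. Proof of Part (b)

We have $\max_iY_i^2\le4\log n$ w.h.p. On this event, Lemma S.1 with $f^*=0$ gives
$$
n^{-C_1-2s}\le(2\pi)^{s/2}m_S(I)\le1\quad\text{for all }S\text{ and }I.
$$
By (3), the odds under $\pi_{\rm re}$ differ from the exact posterior odds by a factor of at most $n^{C_1+2s}$. Using (S5) with $I=\emptyset$, w.h.p.,
$$
\pi_{\rm re}(S\not\supseteq S_0\mid Y)\le\exp\{-cn\delta^2+Cnr_n^2+(C_1+2s)\log n\},
$$
which tends to zero for large $M$. ∎
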